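# Convex Free Energies Need Exponential Size to Match Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) is often accurate but may fail to converge, whereas a convex free energy can always be minimized but is often less accurate. Much work has sought a convex free energy, fitted to the graph, that is as accurate as BP whenever BP works. We prove, with no complexity assumption, that any such free energy must have exponential size. We exhibit bounded-degree models on $n$ binary variables where the error of BP is exponentially small, while every convex free energy of semidefinite size $2^{\delta n}$ that is accurate on independent variables overestimates the log-partition function by an arbitrarily large constant factor. Its clique marginals can be at average total variation distance $1-\varepsilon$ from the truth. Brute force has size $2^n$, so the bound is tight up to the constant in the exponent. The proof shows that noise turns every positive semidefinite matrix function on the hypercube into a low-degree square, up to an exponentially small error. It also determines the semidefinite extension complexity of the cut polytope to be $2^{\Theta(n)}$.

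## 1 Introduction

Variational inference replaces the computation of marginals by the minimization of a free energy over local beliefs. The best known choice is the Bethe free energy, whose stationary points are the fixed-points of BP (Yedidia et al., 2005). It is generally not convex on graphs with cycles, which has motivated the study of convex substitutes.

Examples include the tree-reweighted free energy (Wainwright et al., 2005), convex region-based energies (Heskes, 2006) and conditional entropy decompositions (Globerson & Jaakkola, 2007). Hazan and Shashua (2008) gave globally convergent message-passing algorithms for a whole family of convex free energies. They proposed fitting the parameters of the family to the graph, in the hope of obtaining a "convergent BP", and left the theoretical understanding of this proposal open. Meshi et al. (2009) pursued the same goal. Later work strengthened the constraints using the Sherali–Adams and Lasserre hierarchies (Risteski, 2016; Jain et al., 2019). The question common to these efforts is whether some tractable convex free energy is accurate wherever BP is.

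We answer this question negatively. We allow any concave entropy approximation, any additional constraints and auxiliary variables, and unlimited computation in fitting them to the graph. We restrict only the size of a semidefinite program (SDP) approximating the resulting problem. On a high-temperature spin glass where BP is exact up to $2^{-\Omega(n)}$, every such free energy of size $2^{\delta n}$ fails, unless it already fails on independent variables (Theorem 3). With larger cliques, it is essentially no better than maximizing each potential separately (Theorem 4).

For the Lasserre hierarchy, lower bounds on random parity constraints are due to Grigoriev (2001) and Schoenebeck (2008). Bounds for arbitrary programs belong to the theory of extended formulations (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015). For constant-factor approximation of constraint satisfaction problems, Kothari et al. (2017) proved a size bound of $2^{n^c}$ for linear programs, for some $c>0$. The strongest semidefinite bounds that we know of for these problems are those of Lee et al. (2015): $n^{\Omega(\log n/\log\log n)}$ for constant-factor approximation, and $2^{\Omega(n^{2/13})}$ for an exact description of the cut polytope. Our question requires a bound for SDPs tailored to one sparse graph. The bound we prove is $2^{\Omega(n)}$, both for a constant approximation gap and for the cut polytope (Section 6).

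## 2 Terminology and Problem Setup

A factor graph $G$ has variables $x_1,\dots,x_n\in\{\pm1\}$ and $m$ factors $\alpha$. Variable $i$ belongs to $d_i$ factors. Potentials $\theta$ define

$$P(\mathbf x)=\frac{e^{\theta(\mathbf x)}}{Z(\theta)},\qquad \theta(\mathbf x)=\sum_i\theta_i(x_i)+\sum_\alpha\theta_\alpha(\mathbf x_\alpha).$$

The local polytope $\mathbb L$ consists of the families $b=(b_i,b_\alpha)$ of probability distributions in which $b_\alpha$ has marginal $b_i$ for each variable $i$ of $\alpha$. We write $\langle\theta,b\rangle=\sum_i\mathbb E_{b_i}\theta_i+\sum_\alpha\mathbb E_{b_\alpha}\theta_\alpha$.

**Definition:** A *convex free energy* on $G$ is a function $-\langle\theta,b\rangle-\tilde H(b)$, where $\tilde H:\mathbb L\to\mathbb R\cup\{-\infty\}$ is concave. The function $\tilde H$ may depend on $G$ in any way, but not on $\theta$. The minimizers estimate the marginals, and the estimate of $\ln Z(\theta)$ is

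$$\Phi(\theta)=\sup_{b\in\mathbb L}\ \langle\theta,b\rangle+\tilde H(b).$$

Extra constraints are expressed by the value $-\infty$.

**Definition:** A set has *semidefinite size* at most $r$ if it is an affine image of an affine slice of the cone of $r\times r$ real positive semidefinite (PSD) matrices. A convex free energy has *size* at most $r$ if there is such a set $K\subseteq\mathbb L\times\mathbb R$ for which

$$\Phi_K(\theta)=\sup_{(b,t)\in K}\ \langle\theta,b\rangle+t \tag{1}$$

satisfies $|\Phi_K(\theta)-\Phi(\theta)|\le n$ for all $\theta$.

Linear programs are the case of diagonal matrices. The tolerance admits entropy terms. Indeed, every conditional entropy of a region is a sum of perspectives of the binary entropy function, and that function is within $\eta$ of a minimum of $O(1/\eta)$ affine functions. Thus a nonnegative combination of $J$ conditional entropies on regions of $s$ variables, with bounded weights, has size $2^{O(s)}\mathrm{poly}(n,J)$ when the cliques have bounded size. Level-$s$ Sherali–Adams or Lasserre constraints add $2^{O(s\log(en/s))}$. The exact free energy has size at most $2^n$.

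We call a free energy *calibrated* if $|\Phi(\theta)-\ln Z(\theta)|\le n$ whenever all $\theta_\alpha$ vanish. BP is exact on these models, so a free energy that is not calibrated already fails to match BP. The energies of Hazan and Shashua have the form

$$\tilde H(b)=\sum_iH(b_i)-\sum_\alpha\bar c_\alpha\Big(\sum_{i\in\alpha}H(b_i)-H(b_\alpha)\Big),\qquad \bar c_\alpha\ge0. \tag{2}$$

They are exact on independent variables, and hence calibrated.

**Lemma 1** *A calibrated convex free energy satisfies $\tilde H\le2n$, and $\Phi(\theta)\ge\theta(\mathbf x)-n$ for all $\theta$ and $\mathbf x$.*

**Proof:** First, $\tilde H\le\Phi(0)\le n\ln2+n$. Fix $\mathbf x$, and consider the model without interactions that charges $h$ for each variable differing from $\mathbf x$. Its log-partition function is nonnegative. Hence some $b^h\in\mathbb L$ satisfies

$$-h\sum_ib^h_i(-x_i)+\tilde H(b^h)\ge-n-1/h.$$

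In particular $\tilde H(b^h)\ge-n-1/h$. As $h\to\infty$, the node beliefs concentrate on $\mathbf x$, and by local consistency so do the factor beliefs. Pass to the limit in $\Phi(\theta)\ge\langle\theta,b^h\rangle+\tilde H(b^h)$. □

Finally, BP is *$\eta$-accurate* on a model if it converges from uniform messages, its Bethe estimate is within $\eta$ of $\ln Z$, and every belief is within $\eta$ of the true marginal in total variation.

## 3 A General Framework for Lower Bounds on Semidefinite Programs

This section states two theorems that do not involve graphical models. Section 4 applies them to free energies.

Let $y$ be uniform on $\{\pm1\}^M$. A scalar, vector or matrix function of $y$ has an expansion $f(y)=\sum_S\hat f(S)y^S$, where $y^S=\prod_{e\in S}y_e$. We write $f^{\le d}$ for its part of degree at most $d$. The noise operator is $T_\rho f=\sum_S\rho^{|S|}\hat f(S)y^S$. Equivalently, $T_\rho f(y)$ is the mean of $f$ over independent signs with means $\rho y_e$. The Frobenius norm is denoted by $\|\cdot\|$.

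Throughout this section, the real number $q$ and the integer $D$ satisfy

$$q\ge2,\qquad D\ge M2^{-q},\qquad \rho=\frac1{7\sqrt q}. \tag{3}$$

**Theorem 1 (Noise Creates Low-Degree Squares)** *Let $A(y)$ be an $r\times r$ PSD matrix with $\operatorname{tr}A(y)\le1$ for each $y$. There is a rectangular matrix polynomial $L(y)$ of degree at most $D$ such that*

$$\big(\mathbb E\|T_\rho A-LL^\top\|^2\big)^{1/2}\le3r^{1/4}2^{-D}.$$

The proof removes one coordinate at a time. At each step it takes a new matrix square root and doubles the dimension. A Schatten norm stays bounded throughout, which forces the high-degree coefficients to be small.

A random vector $z\in\{\pm1\}^M$ is *$d$-wise independent* if $\mathbb Ez^S=0$ for $1\le|S|\le d$. The second theorem says that, after noise, such a vector cannot give a small SDP a noticeably larger mean value than uniform signs do.

**Theorem 2 (Comparison)** *Let $K\subseteq\mathbb R^N\times\mathbb R$ have semidefinite size at most $r$, and define $\Phi_K$ by eqn. 1, with $\Phi_K(0)$ finite. Let $\theta:\{\pm1\}^M\to\mathbb R^N$ have degree at most $2D$, with $|\langle\theta(y),b\rangle|\le R$ for all $y$ and all $(b,t)\in K$. If $z$ is $4D$-wise independent, then*

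$$\mathbb E_z\,\Phi_K\big(T_\rho\theta(z)\big)\le\mathbb E_y\,\Phi_K\big(\theta(y)\big)+12R\,r^{5/4}2^{-D}.$$

Both theorems are proved in Appendix A.

## 4 Lower Bounds for Convex Free Energies

For an integer $\Delta\ge2$, set

$$\gamma=(1000\Delta)^{-4},\qquad q=49\log_2\Delta,\qquad\rho=\frac1{7\sqrt q}=\frac1{49\sqrt{\log_2\Delta}}.$$

Note that $2^q\ge2^{44}\Delta^5\ge8\Delta/\gamma$. The first main result concerns the three-spin glass.

**Theorem 3** *For every $\Delta\ge2$ there is $\delta>0$ such that, for all large $n$, there is a factor graph $G$ with the following properties. It has $n$ variables of degree at most $100\Delta$ and $m=\Delta n$ factors of size three, any two of which share at most one variable.*

*Let $0<\beta\le1/(40\sqrt\Delta)$, $\theta_i=0$ and $\theta_\alpha=\beta y_\alpha\prod_{i\in\alpha}x_i$, with independent uniform signs $y_\alpha$. Fix any calibrated convex free energy on $G$ of size at most $2^{\delta n}$. With probability at least $1-2^{-\delta n}$:*

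1. *BP is $2^{-\delta n}$-accurate, $\ln Z\le n$, and each $y_\alpha\prod_{i\in\alpha}x_i$ has true mean $\tanh\beta+o(1)$.*
2. *The convex estimate satisfies $\Phi(\theta)\ge(\rho\beta\Delta-4)n$, and every minimizer $b$ satisfies*
$$\frac1m\sum_\alpha\mathbb E_{b_\alpha}\Big[y_\alpha\prod_{i\in\alpha}x_i\Big]\ge\rho-\frac6{\beta\Delta}.$$

At $\beta=1/(40\sqrt\Delta)$ and for large $\Delta$, both $\ln Z$ and the average correlation are overestimated by a factor $\Omega(\sqrt{\Delta/\log\Delta})$. With larger cliques the failure is as large as possible.

**Theorem 4** *For every $\varepsilon>0$ there are $C,\delta>0$ such that, for all large $n$, there are a factor graph on $n$ variables, with degrees and factor sizes at most $C$, and a distribution of potentials with $\theta_i=0$ and $\theta_\alpha(\mathbf x_\alpha)\in\{0,1\}$, having the following property. For any calibrated convex free energy of size at most $2^{\delta n}$, with probability at least $1-2^{-\delta n}$:*

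1. *BP is $2^{-\delta n}$-accurate and $\ln Z\le n$.*
2. *$\Phi(\theta)\ge n/\varepsilon$, and $\Phi(\theta)$ is at least $1-\varepsilon$ times the trivial bound $n\ln2+\sum_\alpha\max\theta_\alpha$.*
3. *The factor beliefs of every minimizer are at average total variation distance at least $1-\varepsilon$ from the true marginals.*

### 4.1 The Models

Both models are built from triples of variables. For a set $S$ of triples, let $\partial S$ be the set of variables that occur in $S$ an odd number of times. Paths and cycles are those of the incidence graph, and their length is the number of triples they use.

**Lemma 2** *For all $\Delta\ge2$ and $k\ge1$, and all large $n$, there is a system of $\Delta n$ triples on $n$ variables such that:*

*(a) all degrees are at most $100\Delta$, and no cycle has length at most $6k+1$;*

*(b) $|\partial S|\ge|S|/2$ whenever $|S|\le\gamma n$;*

*(c) $\sum_{|S|>\gamma n,\ |\partial S|\le3}(1600\Delta)^{-|S|}\le2^{-\gamma n}$.*

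The proof is a standard random construction, given in Appendix B.

Call two triples *close* if they intersect, or if a path of length at most $6k$ joins a variable of one to a variable of the other. Each triple is close to a bounded number of others. We can therefore greedily form groups of $k$ triples, no two of them close, until only a bounded number remain. Discard the remaining triples. Each group $\alpha$ becomes a factor on $3k$ variables. There are $m\ge\Delta n/(2k)$ factors, using $M=km\le\Delta n$ triples. For $k=1$ nothing is discarded.

Write $\sigma_e(\mathbf x)=\prod_{i\in e}x_i$. Given $\phi:\{\pm1\}^k\to[-1,1]$ and uniform $y\in\{\pm1\}^M$, define $\theta(y)$ by

$$\theta_i=0,\qquad\theta_\alpha(\mathbf x_\alpha)=\phi\big((y_e\sigma_e(\mathbf x))_{e\in\alpha}\big). \tag{4}$$

Let $\psi=e^\phi/\mathbb Ee^\phi$, where the mean is over uniform signs, and let $\omega(S)=\prod_\alpha\hat\psi(S\cap\alpha)$. Constants implicit in $\Omega(n)$ below depend only on $\Delta$ and $k$.

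### 4.2 Accuracy of Belief Propagation

We use the high-temperature expansion, which here is the loop series of Chertkov and Chernyak (2006).

**Lemma 3** *Suppose that*

$$\sum_{|S|>\gamma n,\ |\partial S|\le3k}\omega(S)^2\le2\cdot2^{-\gamma n/k}. \tag{5}$$

*Then BP is $2^{-\Omega(n)}$-accurate with probability $1-2^{-\Omega(n)}$. Its factor beliefs are $b_\alpha\propto e^{\theta_\alpha}$, and its estimate of $\ln Z$ is $n\ln2+m\ln\mathbb Ee^\phi$.*

**Proof:** The triples of a factor are disjoint, so each nonconstant monomial of $e^{\theta_\alpha}$ contains at least three variables. Incoming messages of small bias $\eta$ therefore produce outgoing messages of bias $O(\eta^2)$. Thus the uniform messages are a locally attracting fixed-point. The node beliefs are uniform and $b_\alpha\propto e^{\theta_\alpha}$. The Bethe estimate is

$$m\ln\big(2^{3k}\,\mathbb Ee^\phi\big)+\sum_i(1-d_i)\ln2=n\ln2+m\ln\mathbb Ee^\phi.$$

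For a set $U$ of variables, put $N_U=\sum_{S:\partial S=U}\omega(S)y^S$. Expanding the product of the factors gives

$$Z=2^n(\mathbb Ee^\phi)^mN_\emptyset,\qquad\mathbb E_P\,\mathbf x^U=N_U/N_\emptyset.$$

If $U$ consists of variables of $\alpha$, then $\mathbb E_{b_\alpha}\mathbf x^U$ is the part of the sum $N_U$ with $S\subseteq\alpha$.

We claim that every other term of $N_U$ has $|S|>\gamma n$. Otherwise $S'=S\setminus\alpha$ is nonempty, has size at most $\gamma n$, and $\partial S'$ consists of variables of $\alpha$. By Lemma 2(b), $|S'|\le6k$, so $S'$ has no cycle. A connected component of $S'$ then has two variables of degree one. Both lie in $\partial S'$, and they are joined by a path of length at most $6k$. If they belong to different triples of $\alpha$, those triples are close. If they belong to the same triple, there is a cycle of length at most $6k+1$. Both are impossible, which proves the claim.

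By Parseval's identity and eqn. 5,

$$\mathbb E_y\big(N_U-\mathbb E_{b_\alpha}\mathbf x^U\big)^2\le2\cdot2^{-\gamma n/k}.$$

There are $8^km$ pairs $(\alpha,U)$. By Markov's inequality, with probability $1-2^{-\Omega(n)}$ all these differences are at most $2^{-\gamma n/(4k)}$ in absolute value. The case $U=\emptyset$ gives $N_\emptyset=1\pm2^{-\Omega(n)}$. The assertions about $\ln Z$ and the marginals follow. □

### 4.3 Inaccuracy of Convex Free Energies

Let $\phi_\rho=T_\rho\phi(1,\dots,1)$ be the mean of $\phi$ over independent signs of mean $\rho$.

**Lemma 4** *Fix a calibrated convex free energy of size at most $2^{\gamma n/10}$. For large $n$, with probability at least $1-e^{-n/(8\Delta)}$, we have $\Phi(\theta(y))\ge m\phi_\rho-4n$, and every minimizer $b$ satisfies $\langle\theta(y),b\rangle\ge m\phi_\rho-6n$.*

**Proof:** Let $D=\lfloor\gamma n/4\rfloor$. Then $M2^{-q}\le\gamma n/8\le D$, so eqn. 3 holds. Let $\mathbf x$ be uniform and $z=(\sigma_e(\mathbf x))_e$. Since $z^S=\mathbf x^{\partial S}$, Lemma 2(b) shows that $z$ is $4D$-wise independent.

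Because $z_e\sigma_e(\mathbf x)=1$ for every $e$, the potentials $T_\rho\theta(z)$ take the total value $m\phi_\rho$ at $\mathbf x$. By Lemma 1,

$$\Phi\big(T_\rho\theta(z)\big)\ge m\phi_\rho-n.$$

The map $\theta(y)$ has degree at most $k\le2D$. Apply Theorem 2 with $R=m$. Its error term is at most $24m\,2^{-\gamma n/8}\le1$. Passing between $\Phi$ and $\Phi_K$ costs $n$ on each side, so

$$\mathbb E_y\Phi(\theta(y))\ge m\phi_\rho-3n-1.$$

Changing the signs of one factor changes $\Phi$ by at most 2. By the bounded differences inequality, $\Phi(\theta(y))$ falls more than $n/2$ below its mean with probability at most $e^{-n^2/(8m)}\le e^{-n/(8\Delta)}$. This proves the first assertion. The second follows from $\tilde H\le2n$. □

**Proof of Theorem 3:** Take $k=1$ and $\phi(u)=\beta u$. Then $\omega(S)=(\tanh\beta)^{|S|}$, so eqn. 5 follows from Lemma 2(c). Lemma 3 gives the first part, since

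$$n\ln2+m\ln\cosh\beta\le n(\ln2+1/3200).$$

Lemma 4 with $\phi_\rho=\beta\rho$ gives the second part. □

**Proof of Theorem 4:** Take $k=\lceil392q^2\rceil$, so that $\rho^2k/8\ge q$. Let $\phi(u)$ be the indicator of $\sum_eu_e\ge\rho k/2$. Hoeffding's inequality gives

$$\mathbb E\phi\le e^{-q},\qquad\phi_\rho\ge1-e^{-q}.$$

In particular $\operatorname{Var}\psi\le(e-1)^2e^{-q}\le3e^{-q}$.

A set with $|S|>\gamma n$ meets $j>\gamma n/k$ groups. For such $j$, the sum of $\omega(S)^2$ over all sets meeting exactly $j$ groups is

$$\binom mj(\operatorname{Var}\psi)^j\le\Big(\frac{3e\Delta}{\gamma}e^{-q}\Big)^j\le2^{-j}.$$

Thus eqn. 5 holds and Lemma 3 applies. It gives $\ln Z\le n\ln2+2me^{-q}+o(1)\le n$. It also shows that each event $\{\theta_\alpha=1\}$ has true probability at most $e^{1-q}+o(1)$.

On the other hand, Lemma 4 and $n\le2km/\Delta$ give

$$\frac{\Phi(\theta)}m\ge1-e^{-q}-\frac{8k}\Delta,\qquad\frac1m\sum_\alpha b_\alpha\{\theta_\alpha=1\}\ge1-e^{-q}-\frac{12k}\Delta.$$

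The trivial bound is $n\ln2+m\le m(1+2k/\Delta)$. Since $k=O(\log^2\Delta)$, all the assertions follow when $\Delta$ is large enough in terms of $\varepsilon$. □

## 5 The Limits of Fitting a Convex Free Energy to a Graph

Theorem 3 also bounds the benefit of tuning. On its graph, take eqn. 2 with all $\bar c_\alpha$ equal to $c=1/(100\Delta)$:

$$\tilde H_0(b)=c\sum_\alpha H(b_\alpha)+\sum_i(1-cd_i)H(b_i).$$

All coefficients are nonnegative. This choice is admissible in the sense of Hazan and Shashua, so their algorithms minimize the resulting free energy.

Maximizing each term separately gives uniform $b_i$ and $b_\alpha\propto e^{\theta_\alpha/c}$. These beliefs are locally consistent, and therefore

$$\Phi_0(\theta)=n\ln2+\frac n{100}\ln\cosh(100\beta\Delta).$$

With high probability $\ln Z=n\ln2+m\ln\cosh\beta+o(1)$, so

$$|\Phi_0(\theta)-\ln Z|\le n\min\{\beta\Delta,\ 50\beta^2\Delta^2\}+o(1).$$

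For $\beta\ll1/\Delta$, this simple choice has a small error per variable. Now consider the range

$$\frac{490\sqrt{\log_2\Delta}}\Delta\le\beta\le\frac1{40\sqrt\Delta},$$

which is nonempty for large $\Delta$. Here BP remains exponentially accurate. By Theorem 3, every calibrated convex free energy of size $2^{\delta n}$ has error at least $(\rho\beta\Delta-5)n\ge\rho\beta\Delta n/2$. Hence no choice of counting numbers, regions or semidefinite constraints within that size improves on $\tilde H_0$ by more than a factor $O(\sqrt{\log\Delta})$.

## 6 MAP Relaxations and the Marginal Polytope

Theorem 2 also applies without an entropy term. Take the $m=\Delta n$ triples of Lemma 2 with $k=1$.

**Theorem 5** *For large $n$, let $K\subseteq[-1,1]^m$ contain every vector $\sigma(\mathbf x)$ and have semidefinite size at most $2^{\gamma n/10}$. Then*

$$\mathbb E_y\sup_{b\in K}\langle y,b\rangle\ge\rho m-1,\qquad\text{whereas}\qquad\mathbb E_y\max_{\mathbf x}\langle y,\sigma(\mathbf x)\rangle\le m\sqrt{\frac{2\ln2}\Delta}.$$

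*Consequently, there are bounded-degree graphs on $N$ vertices whose binary pairwise marginal polytope has semidefinite size $2^{\Omega(N)}$. The cut polytope of the complete graph on $N$ vertices has semidefinite size $2^{\Theta(N)}$.*

**Proof:** Apply Theorem 2 to $K\times\{0\}$, with $\theta(y)=y$ and with $z$ and $D$ as in Lemma 4. Since $z\in K$, the left side is at least $\rho m$. The second inequality is the standard bound on the maximum of $2^n$ sums of $m$ independent signs.

Fix $\Delta$ with $\rho>\sqrt{2\ln2/\Delta}$. The two inequalities show that $\operatorname{conv}\{\sigma(\mathbf x)\}$ has semidefinite size greater than $2^{\gamma n/10}$.

Put $\xi_i=(1-x_i)/2$. For each triple $e=\{i,j,l\}$, introduce a variable $w_e\in\{0,1\}$ and join these four variables pairwise. The expression

$$\xi_i\xi_j-2\xi_iw_e-2\xi_jw_e+3w_e$$

is nonnegative, and vanishes exactly when $w_e=\xi_i\xi_j$. Requiring all these expressions to have mean zero defines a face of the pairwise marginal polytope on $N=n+m$ variables. On that face each $\sigma_e$ is an affine function of single and pair moments, since $\xi_i\xi_j\xi_l=w_e\xi_l$. Taking faces and affine images does not increase semidefinite size, which proves the claim for marginal polytopes. Other values of $N$ follow by adding isolated vertices.

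Each such polytope is an affine image of the cut polytope on $N+1$ vertices. The matching upper bound holds because a polytope is an image of the simplex on its vertices. □

## 7 Summary and Discussion

Convexity guarantees a global minimum, but a convex free energy cannot in general retain the accuracy of BP unless its size is exponential. This holds on bounded-degree graphs, for almost all choices of signs, and for free energies designed with full knowledge of the graph. By Theorem 2, a small convex program assigns to a frustrated model at least the value that it assigns to a weakened unfrustrated one. The latter can be far larger than the true log-partition function.

The results concern entropy approximations that do not depend on the potentials. Some such restriction is necessary, since otherwise the answer could be built into $\tilde H$. Our constants are large and have not been optimized, so the theorems make no prediction about small grids. We prove convergence of BP from the uniform initialization and its neighborhood only.

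Two questions remain. The first is whether the factor $\sqrt{\log\Delta}$ in Section 5 can be removed. The second is whether the same separation from BP holds for binary pairwise models. Our proof relies on frustration and does not address attractive models, for which subexponential approximation algorithms are known (Liu & Yin, 2026).

## A Low-Degree Squares and the Comparison Theorem

We use two classical results.

**Fact 1 (Matrix Powers; Bhatia, 1997, Chapter V)** *Let $0<s\le1$. If $0\preceq X\preceq Y$, then $X^s\preceq Y^s$. If $X\succeq0$ and the subscript $00$ denotes a principal block, then $(X^s)_{00}\preceq(X_{00})^s$.*

**Fact 2 (Bonami's Inequality; O'Donnell, 2014, Chapter 9)** *For real $f$ on the hypercube, $(\mathbb Ef^4)^{1/2}\le\sum_S3^{|S|}\hat f(S)^2$.*

Applying Fact 2 to each entry and using the triangle inequality in $L^2$ gives, for matrix functions,

$$(\mathbb E\|F\|^4)^{1/2}\le\sum_S3^{|S|}\|\hat F(S)\|^2. \tag{6}$$

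With the parameters of eqn. 3, put

$$p=\frac q{q-1}\in(1,2],\qquad\kappa=\frac1{\sqrt q},\qquad\tau=\frac17.$$

Then $p\kappa^2=p-1$ and $\tau\kappa=\rho$.

### A.1 Removing One Coordinate

For $u\ge0$ we have $u^p\ge u+(p-1)u\ln u$ and $u\ln u\ge2u-2\sqrt u$. Hence $u^p-1-p(u-1)\ge(p-1)(\sqrt u-1)^2$. By homogeneity, for all $a,\lambda\ge0$,

$$a^p-\lambda^p-p\lambda^{p-1}(a-\lambda)\ge(p-1)\lambda^{p-1}(\sqrt a-\sqrt\lambda)^2.$$

Let $X,Y$ be PSD, with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $a_i,\lambda_j$. Multiply the inequality for $(a_i,\lambda_j)$ by $\langle u_i,v_j\rangle^2$ and sum, as in Klein's inequality. The result is

$$\operatorname{tr}X^p-\operatorname{tr}Y^p-p\operatorname{tr}\big(Y^{p-1}(X-Y)\big)\ge(p-1)\big\|(\sqrt X-\sqrt Y)Y^{(p-1)/2}\big\|^2\ge0. \tag{7}$$

**Lemma 5** *For $r\times r$ PSD matrices $A(1),A(-1)$, there is a PSD matrix $\Gamma$ with four $r\times r$ blocks such that $\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}A^p$ and*

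$$T_\rho A(y)=\Gamma_{00}+\tau y(\Gamma_{01}+\Gamma_{10})+\tau^2\Gamma_{11}\qquad(y=\pm1).$$

**Proof:** Write $\sqrt{A(y)}=P_0+yP_1$, with $P_0,P_1$ symmetric. Then

$$A(y)=A_0+y(P_0P_1+P_1P_0),\qquad A_0=P_0^2+P_1^2.$$

Define

$$\Gamma=\begin{pmatrix}P_0^2+(1-\rho^2)P_1^2&\kappa P_0P_1\\\kappa P_1P_0&\kappa^2P_1^2\end{pmatrix}.$$

This is the Gram matrix of the blocks $P_0,\kappa P_1$ plus a PSD corner, so $\Gamma\succeq0$. The stated identity follows from $\tau\kappa=\rho$.

To bound the trace, let

$$V=\begin{pmatrix}P_0&P_1\\\kappa P_1&0\end{pmatrix},\qquad X=\begin{pmatrix}P_0^2&P_0P_1\\P_1P_0&P_1^2\end{pmatrix},\qquad Y=V^\top V=X+\begin{pmatrix}\kappa^2P_1^2&0\\0&0\end{pmatrix}.$$

We have $\Gamma\preceq VV^\top$, so $\operatorname{tr}\Gamma^p\le\operatorname{tr}Y^p$. The matrix $X$ is PSD and has the same nonzero eigenvalues as $A_0$. Since $Y_{00}\preceq A_0$, Fact 1 gives $(Y^{p-1})_{00}\preceq A_0^{p-1}$. The left side of eqn. 7 is nonnegative, and therefore

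$$\operatorname{tr}\Gamma^p\le\operatorname{tr}X^p+p\operatorname{tr}\big(Y^{p-1}(Y-X)\big)\le\operatorname{tr}A_0^p+(p-1)\operatorname{tr}(A_0^{p-1}P_1^2). \tag{8}$$

Next apply eqn. 7 to the pair $(A(y),A_0)$ and average over $y$. The linear term vanishes, leaving

$$\mathbb E\operatorname{tr}A^p-\operatorname{tr}A_0^p\ge(p-1)\,\mathbb E\big\|(P_0-\sqrt{A_0}+yP_1)A_0^{(p-1)/2}\big\|^2\ge(p-1)\operatorname{tr}(A_0^{p-1}P_1^2).$$

Together with eqn. 8, this proves the lemma. □

### A.2 Proof of Theorem 1

We iterate the two-point inequality, as is done in proofs of hypercontractivity, including the matrix version of Ben-Aroya et al. (2008). We claim that for every PSD matrix function $A$ on $\{\pm1\}^M$ there is a PSD block matrix $\Gamma=(\Gamma_{S,S'})_{S,S'\subseteq[M]}$ with

$$T_\rho A(y)=\sum_{S,S'}\tau^{|S|+|S'|}y^Sy^{S'}\Gamma_{S,S'},\qquad\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}A^p. \tag{9}$$

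Use induction on $M$, for all matrix dimensions at once. For $M=0$ take $\Gamma=A$. Otherwise, apply Lemma 5 to the last coordinate, separately for each value $y'$ of the other coordinates. This gives a $2r\times2r$ PSD function $A'(y')$ with $\mathbb E\operatorname{tr}(A')^p\le\mathbb E\operatorname{tr}A^p$. Applying noise to $y'$ as well, we obtain

$$T_\rho A(y',y_M)=\begin{pmatrix}I&\tau y_MI\end{pmatrix}\,T_\rho A'(y')\,\begin{pmatrix}I\\\tau y_MI\end{pmatrix}.$$

The induction hypothesis for $A'$ now gives eqn. 9.

Under the assumption of Theorem 1, $\operatorname{tr}\Gamma^p\le1$. Factor $\Gamma_{S,S'}=Q_SQ_{S'}^\top$ and put $Q(y)=\sum_S\tau^{|S|}y^SQ_S$. Then $T_\rho A=QQ^\top$, and $\|Q(y)\|^2=\operatorname{tr}T_\rho A(y)\le1$.

Let $L=Q^{\le D}$ and $F=Q-L$. By eqn. 6 and $3\tau^2\le1/16$,

$$(\mathbb E\|F\|^4)^{1/2}\le\sum_{|S|>D}16^{-|S|}\operatorname{tr}\Gamma_{S,S}\le8^{-D}\sum_S2^{-|S|}\operatorname{tr}\Gamma_{S,S}.$$

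By Hölder's inequality for Schatten norms, the last sum is at most

$$(\operatorname{tr}\Gamma^p)^{1/p}\big(r(1+2^{-q})^M\big)^{1/q}\le(re^D)^{1/2}.$$

Hence $(\mathbb E\|F\|^4)^{1/4}\le\eta$, where $\eta=r^{1/4}2^{-D}$. Since

$$QQ^\top-LL^\top=QF^\top+FQ^\top-FF^\top,$$

the error in the theorem is at most $2\eta+\eta^2$. This is at most $3\eta$ when $\eta\le1$. When $\eta>1$, the choice $L=0$ suffices. □

### A.3 Proof of Theorem 2

The first step is the factorization of slacks (Yannakakis, 1991; Gouveia et al., 2013), and the second is a rescaling in the manner of Briët et al. (2015). The third tests the factorization against a low-degree truncation of the law of $z$. This follows the idea of pseudo-calibration (Barak et al., 2016), which Brown-Cohen and Raghavendra (2020) applied to linear programs.

*Factorization.* Write $K$ as an affine image of a set $\{X\succeq0:X\in\mathcal A\}$, with $\mathcal A$ affine. The range of a feasible matrix of maximum rank contains the ranges of all feasible matrices. Restricting to it, we may assume that some feasible matrix is positive definite.

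Fix $\eta>0$. For each $z$, choose $(b^z,t^z)\in K$ such that the affine function $\ell_z(\theta)=\langle\theta,b^z\rangle+t^z$ satisfies

$$\ell_z(T_\rho\theta(z))\ge\Phi_K(T_\rho\theta(z))-\eta.$$

Let $B(z)$ be a feasible matrix with image $(b^z,t^z)$. The SDP defining $\Phi_K(\theta(y))$ is strictly feasible and has a finite value, so its dual optimum is attained with no gap. The optimal dual slack matrix $A(y)\succeq0$ satisfies

$$\operatorname{tr}\big(A(y)B(z)\big)=\Phi_K(\theta(y))-\ell_z(\theta(y))\qquad\text{for all }y,z. \tag{10}$$

The bound $R$ also holds for $T_\rho\theta$, by averaging. Therefore $\Phi_K(\theta(y))\le\Phi_K(0)+R$ and $\ell_z(\theta(y))\ge\Phi_K(0)-3R-\eta$. All the numbers in eqn. 10 are thus at most $W=4R+\eta$.

*Rescaling.* Compress all matrices to the sum of the ranges of the $B(z)$. Let $\bar B\succ0$ maximize the determinant over the convex hull of the $B(z)$. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B(z))\le r$. Replace $B(z)$ by $\bar B^{-1/2}B(z)\bar B^{-1/2}$ and $A(y)$ by $\bar B^{1/2}A(y)\bar B^{1/2}$. Eqn. 10 is preserved. The new $\operatorname{tr}A(y)$ is a convex combination of the numbers in eqn. 10, so

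$$\operatorname{tr}A(y)\le W,\qquad\|B(z)\|\le\operatorname{tr}B(z)\le r.$$

*Testing.* Let $g(y)=\Phi_K(\theta(y))$. In eqn. 10, apply $T_\rho$ in the variable $y$ and truncate to degree $2D$. Since $\ell_z$ is affine and $\theta$ has degree at most $2D$,

$$\operatorname{tr}\big((T_\rho A)^{\le2D}(y)B(z)\big)=(T_\rho g)^{\le2D}(y)-\ell_z(T_\rho\theta(y)).$$

Set $y=z$ and average over $z$. By independence, the first term on the right has mean $\mathbb E_yg(y)$. Hence

$$\mathbb E_z\operatorname{tr}\big((T_\rho A)^{\le2D}(z)B(z)\big)\le\mathbb E_yg(y)-\mathbb E_z\Phi_K(T_\rho\theta(z))+\eta. \tag{11}$$

Theorem 1, applied to $A/W$, gives $T_\rho A=LL^\top+E$, with $\deg L\le D$ and $(\mathbb E_y\|E\|^2)^{1/2}\le3Wr^{1/4}2^{-D}$. Truncation leaves $LL^\top$ unchanged, and $\operatorname{tr}(L(z)L(z)^\top B(z))\ge0$ for every $z$. The polynomial $\|E^{\le2D}\|^2$ has degree at most $4D$, so

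$$\mathbb E_z\|E^{\le2D}(z)\|^2=\mathbb E_y\|E^{\le2D}(y)\|^2\le\mathbb E_y\|E(y)\|^2.$$

By Cauchy–Schwarz, the left side of eqn. 11 is at least $-3Wr^{5/4}2^{-D}$. Letting $\eta\to0$ proves the theorem. □

## B Construction of the Triples

We prove Lemma 2. Draw $4\Delta n$ ordered triples, with all entries independent and uniform in $[n]$. Fix a set $S$ of $s$ triples and reveal its $3s$ entries in order. Each entry repeats an earlier one with conditional probability at most $3s/n$. The probability of at least $j$ repeats is therefore at most $8^s(3s/n)^j$. The number of repeats is at least $(3s-|\partial S|)/2$, and there are at most $(4e\Delta n/s)^s$ choices of $S$.

If $|\partial S|<s/2$, there are at least $5s/4$ repeats. So (b) fails with probability at most

$$\sum_{1\le s\le\gamma n}\Big(96e\Delta\,(3s/n)^{1/4}\Big)^s.$$

The term with index $s$ is at most $2^{-s}$, and tends to zero for fixed $s$. The sum is therefore $o(1)$.

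If $|\partial S|\le3$ and $s\ge3$, there are at least $s$ repeats. The expectation of the sum in (c) is at most

$$\sum_{s>\gamma n}(96e/1600)^s\le2\cdot4^{-\gamma n}.$$

By Markov's inequality, (c) holds with probability $1-o(1)$.

It remains to obtain (a). Delete every triple containing a variable that occurs more than $100\Delta$ times. A given entry agrees with at most $12\Delta$ other entries on average, so a given triple is deleted with probability at most $0.36$. With probability at least $0.28$, at most half of the triples are deleted.

The expected number of triples with a repeated entry, and of cycles of length at most $6k+1$, is bounded independently of $n$. With probability $1-o(1)$, deleting at most $\Delta n$ further triples removes all of them.

For large $n$, all these events hold together with positive probability, and at least $\Delta n$ triples remain. Keep exactly $\Delta n$ of them. Properties (b) and (c) are preserved under deletion. □
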